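# Guilt by Association in Associative Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative Markov networks (AMNs) are motivated by "guilt by association": evidence that one object has a label should count in favor of that label at related objects. We ask whether inference in an AMN can obey this principle. Call a decoder *monotone* if strengthening the evidence for a label never makes any node less likely to receive it. MAP inference is monotone for two labels, but not for three. The standard LP rounding for AMNs loses nothing on the node potentials and a factor $m$, the clique size, on the clique potentials, whatever the number $K$ of labels. We show that the best such factor for a monotone decoder is $\Theta(\sqrt{mK})$ for all $K\ge m^3$. The upper bound is attained by one round of one-versus-all minimum cuts. The lower bound holds regardless of running time, and for pairwise networks it holds for Potts models on a star. For deterministic monotone decoders, the best factor lies between $K-1$ and $K$. If the node potentials are non-negative and may also be approximated, the dependence on $K$ disappears: a monotone decoder attains the ratio $\Omega(1/m)$, which is the best order possible in polynomial time under a standard assumption.

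## 1. Introduction

Collective classifiers are often used in settings where evidence accumulates. A curator confirms the function of a protein, an editor marks a webpage as a course page, or a user paints a few more pixels as sky. The classifier is then run again, and one expects the label that gained support to keep the objects it already had. If painting more sky removes the sky label elsewhere in the image, the system is hard to correct and hard to explain.

Associative Markov networks (Taskar et al., 2004) appear to be built for this expectation. Their potentials reward groups of related variables for taking a common label, and never reward disagreement. With two labels, the most probable (MAP) assignment can be found exactly (Greig et al., 1989; Taskar et al., 2004), and it responds to evidence as expected (Topkis, 1978). With more labels, Taskar *et al.* round a linear program (LP) by the method of Kleinberg and Tardos (1999). They prove that rounding preserves the node terms of the score in expectation, and retains a $1/m$ fraction of the terms for cliques of size at most $m$.

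Later work has studied when such relaxations are tight (Meshi et al., 2016) and when approximate inference recovers a stable optimum (Lang et al., 2018). Abraham *et al.* (2012) study the same objective as a combinatorial auction, and ask for algorithms that can be made truthful. Exact optimization meets all of these goals. It does not meet ours: with three labels, extra evidence for a label can remove that label from a node of the exact MAP assignment. Label propagation (Zhou et al., 2004) never does this, since it smooths the evidence for each label with a fixed non-negative matrix. But it comes with no guarantee on the AMN score.

In this paper, we determine how well the AMN score can be approximated by any rule that obeys guilt by association. We call such rules *monotone decoders*. To our knowledge, the question has not been studied before. The evident solution, which picks one label at random and solves a binary problem for it, loses a factor $K$ on the clique terms. We reduce this loss to $3\sqrt{mK}$, and prove that every monotone decoder loses at least $\sqrt{mK}/10$ when $K\ge m^3$. In this worst-case sense, one round of one-versus-all classification is as good, up to a constant, as any monotone form of joint inference. We also show that randomization is necessary, and that the dependence on $K$ is caused by the requirement to lose nothing on the node terms.

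## 2. Associative Markov Networks

A network has a finite set of nodes, $K\ge2$ labels, and a set $\mathcal C$ of cliques, each of size between $2$ and $m$. We work with log-potentials, and call them potentials for short. Each node has potentials $\theta_i^k\in\mathbb R$, and each clique has potentials $\theta_c^k\ge0$. In a learned AMN, these are linear functions of the features. A *Potts model* is a pairwise AMN in which $\theta_c^k$ does not depend on $k$.

A *fractional assignment* is a vector $\mathbf y$ with $y_i^k\ge0$ and $\sum_k y_i^k=1$. An *assignment* is an integral one, and we then write $y_i$ for the label of node $i$. For $\alpha\ge1$, let

$$F^\alpha(\mathbf y)=\sum_i\sum_k\theta_i^k\,y_i^k+\frac1\alpha\sum_{c\in\mathcal C}\sum_k\theta_c^k\min_{i\in c}y_i^k .$$

The *score* $F=F^1$ of an assignment is its log-probability, up to an additive constant.

A *decoder* maps a network and its potentials to an assignment $\mathbf Y$, possibly at random. It has *factor* $\alpha$ if, on every input,

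$$\mathbb E\,F(\mathbf Y)\ \ge\ F^\alpha(\mathbf y)\qquad\text{for all assignments }\mathbf y. \tag{1}$$

This is the form of guarantee in Theorem B.3 of Taskar *et al.* (2004), whose rounding turns a fractional $\mathbf y$ into an assignment of expected score at least $F^m(\mathbf y)$. Maximizing $F^m$ by linear programming and then rounding therefore gives factor $m$. Unlike a plain approximation ratio, Eq. (1) makes sense for node potentials of either sign. It is also unaffected by adding a constant to all the potentials of a node, an operation that leaves the distribution unchanged.

## 3. Monotone Decoders

To *raise label $k$* is to increase some of the potentials $\theta_i^k$ and $\theta_c^k$, leaving all other potentials fixed. We consider two versions of guilt by association.

- A decoder is **monotone** if raising the node potentials of a label $k$ never decreases $P(Y_j=k)$ at any node $j$.
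- A decoder is **strongly monotone** if, for every fixed outcome of its random choices, raising label $k$ on nodes or cliques never removes a node from the set labeled $k$.

Our lower bounds assume only the first property, and our algorithms have the second.

For $K=2$, the MAP assignment is strongly monotone if ties are broken toward the largest set labeled 1. This is a case of Topkis's theorem, which we recall in Appendix A.

For $K=3$, consider a chain of three nodes whose two edges have potential $2$ for every label, with the following node potentials.

| | label 1 | label 2 | label 3 |
|---|---|---|---|
| first node | $t$ | $0$ | $-9$ |
| middle node | $-9$ | $0$ | $0$ |
| last node | $1$ | $-9$ | $0$ |

At $t=0$ the MAP assignment is $(2,2,1)$, with score $3$. At $t=2$ it is $(1,3,3)$, with score $4$. In both cases, every other assignment scores at least $1$ less. The new evidence for label 1 breaks up the pair labeled 2. This frees the middle node to take label 3, and it pulls the last node away from label 1.

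Combining copies of this chain shows that a monotone decoder may predict a MAP label no better than chance.

**Proposition 3.1** *For every $K\ge3$ and every monotone decoder, there is a tree-structured pairwise AMN with a unique MAP assignment $\mathbf y^*$, and a node $j$, such that $P(Y_j=y_j^*)\le1/K$. In particular, neither MAP inference nor rounding the optimum of the LP relaxation is monotone.*

The proof is in Appendix A. We therefore measure monotone decoders by their score. Let $\alpha^*(m,K)$ be the infimum of the factors of monotone decoders for networks with $K$ labels and cliques of size at most $m$, with no limit on running time. Our main result is the following.

**Theorem 3.2** *For all $m,K\ge2$,*

$$\tfrac12\sqrt{K-1}\ \le\ \alpha^*(m,K)\ \le\ \min\{K,\ 3\sqrt{mK}\}.$$

*If $K\ge m^3$, then also $\alpha^*(m,K)\ge\frac1{10}\sqrt{mK}$. For deterministic monotone decoders, the corresponding infimum lies between $K-1$ and $K$.*

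The theorem combines Theorems 4.1, 5.1 and 5.2 below.

## 4. One-versus-All Decoding

Define the *regret* of label $k$ at node $i$, and the *reward* of label $k$ on a set of nodes $S$, by

$$\delta_i^k=\max_l\theta_i^l-\theta_i^k,\qquad R_k(S)=\sum_{c\subseteq S}\theta_c^k .$$

For a vector indexed by nodes, we write $\delta^k(S)=\sum_{i\in S}\delta_i^k$, and so on. The *claim* $T_k$ of label $k$ is the largest maximizer of

$$u_k(S)=\frac1\alpha R_k(S)-\delta^k(S). \tag{2}$$

This is a binary AMN that sets label $k$ against the best label of each node, and one minimum cut solves it (Rhys, 1970). Kovtun (2003) uses related one-versus-all problems to certify parts of a MAP assignment.

Claims may overlap. We resolve them using a set $A$ of *active* labels, chosen independently of the potentials, and a *bid* by each label on each node of its claim:

1. A node claimed by at least one active label goes to the active claimant with the highest bid.
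2. Any other node takes a label of zero regret.

In both steps, ties go to the label of smallest index.

**Deterministic decoder.** Set $\alpha=K$ and make all labels active. Label $k$ bids $R_k(T_k)$ on every node of $T_k$.

**Randomized decoder.** Set $\alpha=3\sqrt{mK}$. With probability $\frac12$, let $A$ consist of one uniformly random label. Otherwise, include each label in $A$ independently with probability $2/\alpha$. On node $j$, label $k$ bids the reward that depends on $j$:

$$d_j^k=R_k(T_k)-R_k(T_k\setminus\{j\}).$$

**Theorem 4.1** *Both decoders are strongly monotone. They satisfy Eq. (1), even for fractional $\mathbf y$, with $\alpha=K$ and $\alpha=3\sqrt{mK}$ respectively.*

The proof is in Appendix B. The two ways of choosing $A$ compensate for each other. Independent sampling collects a $2/\alpha$ share of the reward of a good assignment, but pays for regrets and collisions. Both costs are bounded by small multiples of $\sum_kR_k(T_k)$, and a single random label earns a $1/K$ share of that same sum. Only active labels need to compute their claims, so the expected number of minimum cuts is $O(1+\sqrt{K/m})$.

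## 5. Lower Bounds

**Stars.** The first obstruction involves a background label. Suppose that each leaf of a star can pay a small regret to leave the background and agree with the center, and that each leaf would use a different label. If all other leaves have strong background evidence, the remaining leaf must sometimes make this move. By monotonicity, it must still do so when that evidence is withdrawn. Then every leaf pays, although only one can agree with the center.

**Theorem 5.1** *A monotone decoder that has factor $\alpha$ on Potts models with $K$ labels over a star with $K$ nodes has $\alpha\ge\frac12\sqrt{K-1}$. If it is deterministic, then $\alpha\ge K-1$.*

Exact inference on a star is trivial, so this loss is due to monotonicity alone.

**Larger cliques.** Polynomial-time inference loses a factor of order $m$, and monotonicity on stars loses one of order $\sqrt K$. One might hope to pay only the larger of the two. This is impossible.

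**Theorem 5.2** *If $m\ge2$ and $K\ge m^3$, then $\alpha^*(m,K)\ge\frac1{10}\sqrt{mK}$.*

The proof, in Appendix C, has two steps. First, evidence for label $k$ can switch off the cliques of other labels, and random duplication hides which label switched them off. A monotone decoder therefore yields a rule under which deleting the competitors of a label essentially never hurts that label. Second, we build a network with many disjoint valuable cliques, each of which is indistinguishable from its competitors once the rest of the network is deleted. Passing to a symmetric sub-instance in this way follows the method of Immorlica *et al.* (2008) for cross-monotonic cost sharing.

## 6. Non-negative Potentials

Both lower bounds use the fact that Eq. (1) allows no loss on the node terms. Suppose now that all potentials are non-negative and that we want only a fraction of the total score. LP rounding gives the fraction $1/m$. We show that a monotone decoder can match this up to a constant.

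Let $f_k(S)=\theta^k(S)+R_k(S)$. Make each label a *scout* independently with probability $\frac12$, and make each remaining label *active* independently with probability $q=1/(40m)$. Start with prices $\pi_j=0$ on all nodes. For $k=1,\dots,K$:

1. Let $S_k$ be the largest maximizer of $f_k(S)-\pi(S)$.
2. Set the bids $d_j^k=f_k(S_k)-f_k(S_k\setminus\{j\})$ for all nodes $j$.
3. If $k$ is a scout, replace $\pi_j$ by $2\pi_j+d_j^k/m$ for each $j\in S_k$.

Finally, give each node to the active label with the highest bid, breaking ties by index. If no label is active, give all nodes label 1. The labels that set prices do not compete for nodes, which prevents the chain reaction seen in Sec. 3.

**Theorem 6.1** *For non-negative potentials, this decoder is strongly monotone, and $\mathbb E\,F(\mathbf Y)\ge F(\mathbf y)/(320m)$ for every fractional $\mathbf y$.*

The proof is in Appendix D. Doubling prices while randomly discarding purchases is an idea of Krysta and Vöcking (2012). Dütting *et al.* (2024) let a sample set the prices for the real bidders and compare the two by a martingale, for valuations without complements. Our argument adapts these ideas to clique rewards.

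The order $1/m$ is optimal in polynomial time, even without monotonicity. Giving each hyperedge its own label expresses $m$-dimensional matching as an AMN. For any $\epsilon>0$ and all large $m$, that problem cannot be approximated within $m/(12+\epsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Lee et al., 2024).

## 7. Conclusion

With more than two labels, attractive potentials do not make predictions obey guilt by association. Imposing the principle changes the achievable factor on the clique terms from $m$ to $\Theta(\sqrt{mK})$ when $K\ge m^3$, and to essentially $K$ if the decoder must be deterministic. One-versus-all minimum cuts attain both bounds.

Our results are worst-case, and we have not optimized the constants. The order of $\alpha^*(m,K)$ for $K$ much smaller than $m^3$ remains open. Potts models also have a factor 2 approximation when the objective is written as a cost to be minimized (Kleinberg & Tardos, 1999). Our bounds do not decide whether a monotone decoder can achieve a constant factor for that objective.

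## References

Abraham, I., Babaioff, M., Dughmi, S., & Roughgarden, T. (2012). Combinatorial auctions with restricted complements. *EC*. arXiv:1205.4104.

Dütting, P., Kesselheim, T., Lucier, B., Reiffenhäuser, R., & Singla, S. (2024). Online combinatorial allocations and auctions with few samples. arXiv:2409.11091.

Greig, D. M., Porteous, B. T., & Seheult, A. H. (1989). Exact maximum a posteriori estimation for binary images. *J. R. Statist. Soc. B*, *51*.

Immorlica, N., Mahdian, M., & Mirrokni, V. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, *4*.

Kleinberg, J., & Tardos, E. (1999). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *FOCS*.

Kovtun, I. (2003). Partial optimal labeling search for a NP-hard subclass of (max,+) problems. *DAGM*.

Krysta, P., & Vöcking, B. (2012). Online mechanism design (randomized rounding on the fly). *ICALP*.

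Lang, H., Sontag, D., & Vijayaraghavan, A. (2018). Optimality of approximate inference algorithms on stable instances. *AISTATS*. arXiv:1711.02195.

Lee, E., Svensson, O., & Thiery, T. (2024). Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831.

Meshi, O., Mahdavi, M., Weller, A., & Sontag, D. (2016). Train and test tightness of LP relaxations in structured prediction. *ICML*. arXiv:1511.01419.

Rhys, J. (1970). A selection problem of shared fixed costs and network flows. *Management Science*, *17*.

Taskar, B., Chatalbashev, V., & Koller, D. (2004). Learning associative Markov networks. *ICML*.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research*, *26*.

Veldt, N. (2023). Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. *ICML*. arXiv:2208.06506.

Zhou, D., Bousquet, O., Lal, T., Weston, J., & Schölkopf, B. (2004). Learning with local and global consistency. *NIPS 16*.

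## A. MAP Assignments

A set function $u$ is *supermodular* if $u(S\cup T)+u(S\cap T)\ge u(S)+u(T)$ for all $S,T$. Its maximizers are then closed under union, so there is a largest one. The functions $R_k$, $u_k$ and $f_k-\pi$ are supermodular.

**Lemma A.1 (Topkis, 1978)** *Let $u,u'$ be supermodular, with largest maximizers $T,T'$.*

*(a) For every $S$, $u(S\cap T)\ge u(S)$.*

*(b) If $u'-u$ is non-decreasing under inclusion, then $T\subseteq T'$.*

**Proof** For (a), $u(S\cap T)-u(S)\ge u(T)-u(S\cup T)\ge0$. For (b),

$$u'(T\cup T')-u'(T')\ge u(T\cup T')-u(T')\ge u(T)-u(T\cap T')\ge0,$$

so $T\cup T'$ maximizes $u'$. ∎

For $K=2$, the score is a supermodular function of the set labeled 1. Raising label 1 adds a non-decreasing function to it, and raising label 2 adds a non-increasing one. Part (b) thus gives the strong monotonicity stated in Sec. 3.

**Proof (For Proposition 3.1)** Take $K$ copies of the chain in Sec. 3. Copy $k$ uses the labels $k,k+1,k+2$ (mod $K$) in place of $1,2,3$, and has node potential $-9$ for all other labels. Add a node $j$ with zero potentials. Join it to the last node of each copy $k$ by an edge with potential $\frac12$ for label $k$ and $0$ for the others.

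Let $\theta$ have $t=2$ in every copy. Let $\theta^{(k)}$ be the same, except that $t=0$ in copy $k$. The edges at $j$ contribute at most $\frac12$ in total, so a MAP assignment is optimal within each copy. Under $\theta^{(k)}$, only the edge to copy $k$ can then be rewarded. The MAP assignment is therefore unique and gives $j$ label $k$. Since $\theta$ arises from $\theta^{(k)}$ by raising label $k$,

$$\sum_kP_{\theta^{(k)}}(Y_j=k)\le\sum_kP_\theta(Y_j=k)=1,$$

and some term on the left is at most $1/K$.

For the last statement, take any fractional $\mathbf y$ on a tree. On each edge $(i,i')$, a maximal coupling of the two marginals gives both ends label $k$ with probability $\min(y_i^k,y_{i'}^k)$, simultaneously for all $k$. Gluing these couplings along the tree gives a random assignment with marginals $\mathbf y$ and expected score $F(\mathbf y)$. A unique MAP assignment is thus also the unique LP optimum, and rounding returns it. ∎

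## B. One-versus-All Decoders

**Lemma B.1** *Both decoders of Sec. 4 are strongly monotone.*

**Proof** Fix $A$ and raise label $k$. Each regret $\delta_i^k$ weakly decreases, and each $\delta_i^l$ with $l\ne k$ weakly increases. By Lemma A.1(b), $T_k$ can only grow and every other claim can only shrink. Each bid is a sum of non-negative potentials over cliques inside the claim, so the bids of $k$ weakly increase and all other bids weakly decrease.

If $k$ won node $j$ as an active claimant, it therefore still does. If $j$ took label $k$ because it had no active claimant, then its only possible active claimant is now $k$, and $k$ is still its first label of zero regret. So $j$ again takes label $k$. ∎

**Proof (For Theorem 4.1)** It remains to prove Eq. (1). Subtract $\max_l\theta_i^l$ from the potentials of each node $i$. This changes neither the decoders nor Eq. (1), and makes $\theta_i^k=-\delta_i^k$. Put

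$$W=\sum_kR_k(T_k),\qquad D=\sum_k\delta^k(T_k).$$

Since $u_k(T_k)\ge u_k(\emptyset)=0$, we have $D\le W/\alpha$. The score of the output is its total reward minus its total regret, and the total regret is at most $\sum_{k\in A}\delta^k(T_k)$.

Fix a fractional $\mathbf y$. Draw $\tau$ uniformly from $[0,1]$, independently of $A$, and let $O_k=\{i:y_i^k>\tau\}$. Then $P(i\in O_k)=y_i^k$ and $P(c\subseteq O_k)=\min_{i\in c}y_i^k$, so

$$F^\alpha(\mathbf y)=\sum_k\mathbb E\,u_k(O_k). \tag{3}$$

*Deterministic decoder.* The first label with the largest bid receives its entire claim, and so earns at least $W/K$. As $\alpha=K$,

$$F(\mathbf Y)\ge W/K-D=\sum_ku_k(T_k)\ge F^\alpha(\mathbf y).$$

*Randomized decoder.* Let $B_k=O_k\cap T_k$ and $G=\sum_k\mathbb E\,R_k(B_k)$. By Lemma A.1(a), $u_k(O_k)\le u_k(B_k)\le R_k(B_k)/\alpha$. Hence Eq. (3) gives $F^\alpha(\mathbf y)\le G/\alpha$.

When $A$ is a single random label, the expected score is at least $(W-D)/K\ge(1-1/\alpha)W/K$.

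Now let the labels be active independently with probability $q=2/\alpha$. If an active label $k$ loses a node $j\in B_k$, the cliques of $B_k$ through $j$ account for at most $d_j^k$ of its reward. Moreover, $d_j^k\le d_j^l$ for the active label $l$ that wins $j$. So an active $k$ earns at least

$$R_k(B_k)-\sum_{j\in B_k}\ \sum_{l\in A\setminus\{k\}}d_j^l .$$

We have $\sum_kP(j\in B_k)\le1$ for each $j$. We also have $\sum_jd_j^l\le mR_l(T_l)$ for each $l$, since a clique is counted once per node. Two distinct labels are both active with probability $q^2$, so the expected total reward is at least $qG-q^2mW$. The expected regret is at most $qD\le qW/\alpha$.

Averaging the two cases and substituting $q=2/\alpha$,

$$\mathbb E\,F(\mathbf Y)\ \ge\ \frac G\alpha+\frac W2\left(\frac{1-1/\alpha}K-\frac{4m+2}{\alpha^2}\right).$$

For $\alpha=3\sqrt{mK}\ge6$, the term in parentheses is at least $\frac5{6K}-\frac5{9K}>0$. ∎

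## C. Lower Bound Constructions

**Proof (For Theorem 5.1)** Let $n=K-1$. Name the labels $0,\dots,n$ and the leaves $1,\dots,n$. Every edge has potential $\lambda\ge1$ for every label. With $B=n\lambda+n$, define node potentials $\theta$ as follows.

- The center has potential $-B$ for label $0$, and $0$ for the others.
- Leaf $k$ has potential $0$ for label $0$, $-1$ for label $k$, and $-B$ for the others.

Let $\theta^{(k)}$ be obtained by raising the potential of label $0$ to $B$ at every leaf except $k$.

Under $\theta^{(k)}$, measure scores relative to $(n-1)B$. An assignment that uses a potential $-B$, or gives a nonzero label to a leaf other than $k$, scores at most $n\lambda-B<0$. In any other assignment, only the edge to leaf $k$ can be rewarded, and this requires $y_k=k$. So every assignment scores at most $\lambda I(y_k\ne0)$. Giving label $k$ to the center and to leaf $k$, and label $0$ to the other leaves, makes $F^\alpha$ equal to $\lambda/\alpha-1$. By monotonicity for label $0$ and Eq. (1),

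$$P_\theta(Y_k\ne0)\ \ge\ P_{\theta^{(k)}}(Y_k\ne0)\ \ge\ \frac1\alpha-\frac1\lambda. \tag{4}$$

Under $\theta$, an assignment that uses a potential $-B$ scores at most $-n$, and any other assignment has at most one rewarded edge. In both cases, $F(\mathbf y)\le\lambda-\sum_kI(y_k\ne0)$. Giving all leaves label $0$ and the center label $1$ makes $F^\alpha$ zero, so Eq. (1) implies

$$\sum_kP_\theta(Y_k\ne0)\le\lambda. \tag{5}$$

Eqs. (4) and (5) give $n/\alpha\le\lambda+n/\lambda$. Taking $\lambda=\sqrt n$ yields $\alpha\ge\sqrt n/2$.

If the decoder is deterministic and $\lambda>\alpha$, the probabilities in Eq. (4) are positive and hence equal to $1$. Eq. (5) then gives $\lambda\ge n$. This holds for all $\lambda>\alpha$, so $\alpha\ge n$. ∎

For Theorem 5.2, fix a finite set $V$ and a size $s$ with $1\le s\le m-1$. A *request* is a pair $e=(c,k)$, where $c\subseteq V$ has size $s$ and $k$ is a label. An assignment $\mathbf y$ to $V$ *satisfies* $e$ if it gives label $k$ to all of $c$. For a set $H$ of requests, let $\mathrm{sat}_H(\mathbf y)$ be the number satisfied.

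**Lemma C.1** *Suppose that a monotone decoder has factor $\alpha$ for $K$ labels and cliques of size at most $m$. For every $\epsilon>0$, there are distributions $Q_H$ over assignments to $V$, one for each set $H$ of requests, such that:*

*(i) $\mathbb E_{Q_H}\,\mathrm{sat}_H\ge\frac1\alpha\max_{\mathbf y}\mathrm{sat}_H(\mathbf y)$.*

*(ii) If $H'\subseteq H$ and no request of $H\setminus H'$ has label $k$, then $Q_H(y_j=k)\le Q_{H'}(y_j=k)+\epsilon$ for all $j\in V$.*

*(iii) $Q_{\sigma H}=\sigma Q_H$ whenever $\sigma$ consists of a permutation of $V$ and a permutation of the labels.*

**Proof** We use a single network for all $H$. For each possible request $e=(c,k)$, add $M$ new nodes, called the *locks* of $e$. For each such lock $v$, add the clique $c\cup\{v\}$, with potential $1$ for label $k$ and $0$ for the others. The nodes of $V$ have zero potentials. A lock of $e$ is either *open*, with zero potentials, or *closed by* a label $l\ne k$, with potential $1$ for $l$ and $0$ for the others.

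Given $H$, close every lock by an independent label, uniform among its $K-1$ choices. Then, for each $e\in H$ independently, open one uniformly chosen lock of $e$. Run the decoder, and let $Q_H$ be the distribution of its output on $V$.

To prove (i), fix the state of the locks, and let $Z$ be the number of closed ones. A closed lock and its clique together contribute at most $1$, because they reward different labels. An open lock and its clique contribute at most $1$, and contribute nothing unless the request is satisfied. Thus $F\le Z+\mathrm{sat}_H$. Conversely, extend any $\mathbf y$ by giving each closed lock its closing label and each open lock the label of its request. The extension has $F^\alpha=Z+\mathrm{sat}_H(\mathbf y)/\alpha$. Eq. (1) now gives (i).

To prove (ii), draw the lock states for $H$. Then, for each $e\in H\setminus H'$, close the open lock of $e$ by label $k$. This only raises node potentials of $k$, so the probability that $j$ receives $k$ is now at least $Q_H(y_j=k)$.

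We compare the modified lock states with those drawn for $H'$. Both are independent across requests, and their distributions differ only for $e\in H\setminus H'$. For such an $e$, the distribution for $H'$ is uniform on the $(K-1)^M$ ways to close its locks. Relative to it, the modified distribution has density $(K-1)N_k/M$, where $N_k$ counts the locks of $e$ closed by $k$. Under the uniform distribution, this density has mean $1$ and variance $(K-2)/M$. The total variation distance is therefore at most $\sqrt{K/M}$ per request. There are finitely many possible requests, so for large $M$ the total distance is at most $\epsilon$. This proves (ii).

Finally, replace $Q_H$ by the average of $\sigma^{-1}Q_{\sigma H}$ over all $\sigma$. This preserves (i) and (ii), and ensures (iii). ∎

The next construction uses two familiar gadgets: lines over a prime field, as in Lee *et al.* (2024), and one shared node for each pair of competitors, as in Veldt (2023).

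**Lemma C.2** *Let $r\ge2$ and $g\ge2$ be integers, and let $p\ge gr$ be a prime. If $m\ge3r$ and $K\ge2rp$, then*

$$\alpha^*(m,K)\ge\frac{rp}{g+p/g}.$$

**Proof** Call the elements of $\{1,\dots,r\}\times\mathbb Z_p$ *points*. For a slope $t\in\{0,\dots,gr-1\}$ and an intercept $b\in\mathbb Z_p$, define the line

$$L_{t,b}=\{(x,\ b+tx):1\le x\le r\}.$$

Each point lies on exactly one line of each slope. Since $gr\le p$, lines of different slopes share at most one point. Since no $x\in\{1,\dots,r\}$ is zero modulo $p$, distinct lines through a common point have distinct intercepts. Write each slope as $t=\gamma r+a$, with *group* $\gamma\in\{0,\dots,g-1\}$ and *type* $a\in\{0,\dots,r-1\}$.

*The requests.* The set $V$ contains:

- the points;
- a *hub* $(\gamma,\{a,a'\})$ for each group $\gamma$ and each pair of distinct types $a,a'$;
- a *link* $(j,a)$ for each point $j$ and each type $a\ge1$.

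The set $H$ has two kinds of request.

- For each point $j$, a *good* request contains $j$ and its $r-1$ links. It has a label $k_j$ that no other request uses.
- For each slope $t=\gamma r+a\ge1$ and each intercept $b$, a *decoy* has the label named $(a,b)$. It contains $L_{t,b}$ and the $r-1$ hubs $(\gamma,\{a,a'\})$ with $a'\ne a$. If $\gamma=0$, it also contains the links $(j,a)$ for $j\in L_{t,b}$.

This uses at most $2rp\le K$ labels. Each request has at most $3r-1$ nodes. Pad each to size $s=3r-1\le m-1$ with new nodes of $V$ that belong to no other request. Now take a monotone decoder with factor $\alpha$, and apply Lemma C.1.

*The whole instance.* The good requests are pairwise disjoint, so $\max\mathrm{sat}_H\ge rp$. Any two decoys of the same group have different labels, and they share a hub whether or not their types are equal. Hence any assignment satisfies at most $g$ decoys.

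*The instance at a point.* Fix a point $j$. Let $H_j$ consist of the good request of $j$ and the $gr-1$ decoys that contain $j$. Index these requests by slope, giving the good request slope $0$. They have distinct labels, have the same size, and all contain $j$. Their other intersections are as follows.

- Requests in different groups share no further node.
- Decoys of types $a,a'$ in group $\gamma$ share only the hub $(\gamma,\{a,a'\})$.
- The good request and the decoy of type $a$ in group $0$ share only the link $(j,a)$.

No node other than $j$ lies in three requests of $H_j$. Thus $H_j$ consists of $g$ groups of $r$ requests, with one extra shared node for each pair within a group, and with the same number of unshared nodes in every request.

It follows that any permutation of the requests that maps groups to groups is induced by a permutation of nodes and labels that fixes $j$ and preserves $H_j$. Such permutations act transitively on the requests. By (iii), their $gr$ labels are equally likely at $j$ under $Q_{H_j}$. No request outside $H_j$ has label $k_j$, so (ii) gives

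$$Q_H(y_j=k_j)\ \le\ Q_{H_j}(y_j=k_j)+\epsilon\ \le\ \frac1{gr}+\epsilon .$$

This bounds the probability that the good request of $j$ is satisfied. Summing over the points and using (i),

$$\frac{rp}\alpha\ \le\ \mathbb E_{Q_H}\,\mathrm{sat}_H\ \le\ g+rp\left(\frac1{gr}+\epsilon\right).$$

Letting $\epsilon\to0$ proves the lemma. ∎

**Proof (For Theorem 5.2)** For $m\le5$, Theorem 5.1 suffices, since $(K-1)/4\ge mK/100$.

For $m\ge6$, let $r=\lfloor m/3\rfloor$, so that $r\ge2$ and $r\ge m/4$. By Bertrand's postulate, there is a prime $p$ with $K/(4r)<p\le K/(2r)$. As $K\ge27r^3$, we have $p>6r^2$. Let $g=\lfloor\sqrt p\rfloor$. Then $g\ge2$, $gr\le p$ and $g\ge\frac23\sqrt p$, so $g+p/g\le\frac52\sqrt p$. By Lemma C.2,

$$\alpha^*(m,K)\ \ge\ \tfrac25\,r\sqrt p\ \ge\ \tfrac15\sqrt{rK}\ \ge\ \tfrac1{10}\sqrt{mK}.\qquad∎$$

## D. The Decoder for Non-negative Potentials

Let $\pi^k$ be the prices seen by label $k$, and let $\pi^*$ be the final prices. Prices never decrease. The quantities $\pi^k$, $S_k$ and $d_j^k$ depend on the random choices only through which of the labels $1,\dots,k-1$ are scouts.

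**Lemma D.1** *For every node $j$,*

$$\mathbb E\sum_{\{k,l\}}\min(d_j^k,d_j^l)\ \le\ 10m\,\mathbb E\,\pi_j^*,$$

*where the sum is over unordered pairs of distinct non-scouts.*

**Proof** Let $b_k=2\pi_j^k+d_j^k/m$ if $j\in S_k$, and $b_k=0$ otherwise. Then $d_j^k\le mb_k$. For $x>0$, let $X_x$ count the scouts with $b_k>x$, and let $Z_x$ count the non-scouts with $b_k>x$.

Each $b_k$ is determined before the fair coin of label $k$ is tossed. Hence $\mathbb EZ_x=\mathbb EX_x$, and $Z_x-X_x$ is a sum of martingale differences with squares $I(b_k>x)$. Therefore $\mathbb E(Z_x-X_x)^2=2\,\mathbb EX_x$, and

$$\mathbb EZ_x^2\le2\,\mathbb EX_x^2+2\,\mathbb E(Z_x-X_x)^2=2\,\mathbb EX_x^2+4\,\mathbb EX_x .$$

The positive values $b_k$ of the scouts are the successive prices of $j$, and each is at least twice the one before. The $i$-th largest is thus at most $2^{1-i}\pi_j^*$, which gives

$$\int_0^\infty X_x\,dx\le2\pi_j^*,\qquad\int_0^\infty X_x^2\,dx\le\sum_{i\ge1}(2i-1)2^{1-i}\pi_j^*=6\pi_j^* .$$

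So $\int_0^\infty\mathbb EZ_x^2\,dx\le20\,\mathbb E\pi_j^*$. The lemma follows, because

$$\sum_{\{k,l\}}\min(b_k,b_l)=\int_0^\infty\binom{Z_x}2dx\le\frac12\int_0^\infty Z_x^2\,dx.\qquad∎$$

**Proof (For Theorem 6.1)** Fix the random choices and raise label $k$. If no label is active, the output is constant. If some label is active but $k$ is not, then $k$ has no nodes to lose. If $k$ is active, its potentials affect neither the prices nor the other bids, and by Lemma A.1(b) its own bids weakly increase. This proves strong monotonicity.

Let $W=\sum_kf_k(S_k)$ and $\Pi=\sum_j\pi_j^*$. Since $\sum_jd_j^k\le mf_k(S_k)$, summing the price increases gives

$$\Pi\le\sum_{k\text{ scout}}\big(\pi^k(S_k)+f_k(S_k)\big). \tag{6}$$

Comparing $S_k$ with the empty set shows that $\pi^k(S_k)\le f_k(S_k)$. Each label is a scout with probability $\frac12$, independently of $S_k$, so $\mathbb E\,\Pi\le\mathbb EW$.

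For a fractional $\mathbf y$, define the random sets $O_k$ as in Appendix B. By the optimality of $S_k$,

$$f_k(O_k)\le f_k(S_k)-\pi^k(S_k)+\pi^*(O_k).$$

Sum over $k$ and average over the threshold $\tau$. Using $\sum_ky_j^k=1$ and then Eq. (6),

$$F(\mathbf y)\le W-\sum_k\pi^k(S_k)+\Pi\le2W. \tag{7}$$

All potentials are non-negative, so an active label $k$ earns at least $f_k(S_k)$ minus its bids on the nodes that it loses. At each node, pair every losing active label with the winner. This shows that the losing bids sum to at most $\sum\min(d_j^k,d_j^l)$, taken over pairs of active labels. Given the set of scouts, all bids are fixed, and two non-scouts are both active with probability $q^2$. By Lemma D.1,

$$\mathbb E\,F(\mathbf Y)\ \ge\ \frac q2\,\mathbb EW-10mq^2\,\mathbb E\,\Pi\ \ge\ \Big(\frac q2-10mq^2\Big)\mathbb EW=\frac{\mathbb EW}{160m}.$$

By Eq. (7), this is at least $F(\mathbf y)/(320m)$. ∎
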